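\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal{C}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\bm{g}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\e}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of $\sqrt{T}$ Regret for Projection-Free\\ Online Learning on Strongly Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of a result of Mhammedi (2022): on a strongly convex set, two calls per round to a Linear Optimization Oracle suffice for $\widetilde O(\sqrt T)$ regret in Online Convex Optimization. The original argument combines a comparator-adaptive learner, restarts, and sleeping experts. We replace these by a single rule: follow the leader, but scale it down when the learner's cumulative loss exceeds the leader's cumulative gain. Expanding two squares shows that on a $\mu$-strongly convex set of radius $R$ this rule has regret at most $\sqrt{10RV_T/\mu}$, where $V_T$ is the sum of the squared subgradient norms. The bound has no logarithmic factors, and the rule makes one oracle call per round and has no parameters. The proof starts from the definition of a strongly convex set and uses no external results.
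\end{abstract}

\section{Introduction}
This paper concerns Online Convex Optimization (OCO) without projections. In round $t$, a learner picks $\x_t$ from a convex set $\K\subseteq\reals^d$, and an adversary who sees $\x_t$ answers with a convex loss $f_t$. Performance is measured by the regret $\sum_{t=1}^T(f_t(\x_t)-f_t(\bu))$ against points $\bu\in\K$.

Projected gradient descent has regret $O(\sqrt T)$ \cite{Zin03}. When projections are too expensive, one may instead access $\K$ through a Linear Optimization Oracle (LOO), which minimizes a given linear function over $\K$. One call per round gives regret $O(T^{3/4})$ \cite{HK12}. On general sets in high dimension, deterministic learners limited to a constant number of calls per round cannot improve this exponent \cite{Sin26}; see also \cite{WGKT26}.

Curvature changes the picture. Let $\K$ be $\mu$-strongly convex, contain the origin, and lie in the ball of radius $R$ around it. Mhammedi \cite[Theorem~8]{Mha22} gave an algorithm that makes two LOO calls per round and guarantees
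\begin{equation}\label{eq:old}
\sum_{t=1}^T\inner{\g_t}{\x_t-\bu}\le \frac{\ln(T+1)}{\eta}+\frac{3\eta R^2}{4}V_T+\widetilde O\Big(\sqrt{RV_T/\mu}\Big)\qquad\text{for all }\bu\in\K.
\end{equation}
Here the subgradients $\g_t\in\partial f_t(\x_t)$ have norm at most $L$, the learning rate satisfies $0<\eta\le 1/(2RL)$, and $V_T\coloneqq\sum_{t=1}^T\|\g_t\|^2$.

\paragraph{Contributions.}
We give a short proof that the guarantee \eqref{eq:old} is attainable. Under the same assumptions on $\K$, Theorem~\ref{thm:main} bounds the left-hand side by $\sqrt{10RV_T/\mu}$, which implies \eqref{eq:old} for every $\eta$ at once. The simplification comes from changing the algorithm; we do not reanalyze the iterates of \cite{Mha22}. Our algorithm makes one LOO call per round and is given none of $\mu,R,L,T$. Its analysis consists of a one-step estimate for Follow-The-Leader (FTL) and a telescoping sum.

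\paragraph{Related Works.}
The bound \eqref{eq:old} improved on the $O(T^{2/3})$ regret of \cite{WZ21}. Its proof rescales FTL by the output of $\mathsf{FreeGrad}$ \cite{MK20}, using a reduction from \cite{CO18}. It then discards small subgradients, restarts a second copy of this learner whenever the subgradient sum is small, and merges the copies with a sleeping-experts algorithm.

A second route is implicit in the literature on gauge functions. Abernethy, Lai, Levy, and Wang \cite{ALLW18} observed that Follow-The-Regularized-Leader (FTRL) costs one LOO call per round if the regularizer is the squared gauge $\gamma_\K^2$. When the origin is interior to $\K$, Molinaro \cite{Mol20} proved that strong convexity passes from $\K$ to $\gamma_\K^2$, and Liu and Grimmer \cite[Corollary~13]{LG23} obtained the Euclidean modulus $(R^2+R/\mu)^{-1}$ for $\gamma_\K^2/2$. Combined with an adaptive FTRL analysis \cite{OP18}, these results yield regret $O(\sqrt{(R^2+R/\mu)V_T})$ with one call per round. We therefore claim novelty for the algorithm and its proof, and not for the rate. Our argument needs no theorem on gauges, no regularizer, no learning-rate schedule, and no interior point (see Table~\ref{tab:compare}).

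Several of our ingredients are borrowed. Lemma~\ref{lem:scaling} is a classical inequality, familiar from analyses of the Frank--Wolfe method; see \cite{Via82,GH15,KdP21}. The stability of FTL on curved sets, of which Lemma~\ref{lem:ftl} is a version, is studied in \cite{HLGS17,Mol20}. Scaling the leader appears in \cite{ABRT08,HLGS17} for the Euclidean ball, and in \cite{ALLW18,Mha22} for other sets. Our potential, a sum of squared positive parts, is that of Blackwell approachability and regret matching \cite{Bla56,HM00}. On the Euclidean unit ball, our rule agrees with the conic Blackwell algorithm \cite{ABH11,GK21} whenever the current regret is positive. That algorithm projects onto a cone over $\K$ in each round. Our observation is that, on any strongly convex set, Blackwell's argument can be run on just two scalars, and one LOO call is enough to update them.

\begin{table}[t]
\centering\small
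\begin{tabular}{lclp{5.1cm}}
\hline
Source & Calls/Round & Regret Bound & Tools Used\\
\hline\hline
\cite{Mha22} & 2 & Eq.~\eqref{eq:old} & FTL stability, $\mathsf{FreeGrad}$, restarts, sleeping experts\\
\cite{ALLW18,LG23,OP18} & 1 & $O(\sqrt{(R^2+R/\mu)V_T})$ & Strong convexity of $\gamma_\K^2$, adaptive FTRL\\
Theorem~\ref{thm:main} & 1 & $\sqrt{10RV_T/\mu}$ & FTL stability, two squares\\
\hline
\end{tabular}
\caption{Three routes to $\sqrt T$ regret on $\mu$-strongly convex sets. The second row is obtained by combining the cited results, and assumes that the origin is interior to $\K$.}
\label{tab:compare}
\end{table}

\paragraph{Outline.}
The setting is fixed in \S\ref{sec:prelim}, and \S\ref{sec:block} states the estimate we need for FTL. The algorithm, the main theorem, and its proof are in \S\ref{sec:main}, followed by some remarks in \S\ref{sec:discussion}. Appendix~\ref{app:proofs} proves the two lemmas.

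\section{Notation and Definitions}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\ball(R)$ for the closed ball of radius $R$ around the origin, and $a_+\coloneqq\max(a,0)$. As in \cite{Mha22}, the set $\K$ is closed and convex with $\bm 0\in\K\subseteq\ball(R)$. We bound the \emph{linearized regret} $\sum_{t=1}^T\inner{\g_t}{\x_t-\bu}$, which is at least the regret when $\g_t\in\partial f_t(\x_t)$. All our statements hold for arbitrary vectors $\g_t\in\reals^d$, so the adversary may be adaptive.

\begin{definition}[\cite{GH15}]\label{def:strong}
For $\mu>0$, we call $\K$ \emph{$\mu$-strongly convex} if, for all $\bu,\w\in\K$ and $\theta\in[0,1]$, it contains the closed ball with center $\w+\theta(\bu-\w)$ and radius $\frac\mu2\theta(1-\theta)\|\bu-\w\|^2$.
\end{definition}

We use this property only through the following lemma, which says that a linear function grows quadratically away from its minimizer over $\K$ (the proof is in App.~\ref{app:scaling}).

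\begin{lemma}\label{lem:scaling}
Let $\K$ be $\mu$-strongly convex, $\G\in\reals^d$, and $\w\in\argmin_{\x\in\K}\inner{\G}{\x}$. Then
\begin{equation}\label{eq:scaling}
\inner{\G}{\bu-\w}\ge\frac\mu2\,\|\G\|\,\|\bu-\w\|^2\qquad\text{for all }\bu\in\K.
\end{equation}
Moreover, $\K\subseteq\ball(2/\mu)$.
\end{lemma}

\section{Building Block: One Step of Follow-The-Leader}\label{sec:block}
For $t\ge0$, define the subgradient sum, the \emph{leader}, and the leader's cumulative \emph{gain} by
\[
\G_t\coloneqq\sum_{s=1}^t\g_s,\qquad
\w_{t+1}\in\argmin_{\w\in\K}\inner{\G_t}{\w},\qquad
S_t\coloneqq-\inner{\G_t}{\w_{t+1}}=\max_{\bu\in\K}\inner{-\G_t}{\bu}.
\]
Ties are broken arbitrarily. Since $\bm0\in\K\subseteq\ball(R)$, we have $0\le S_t\le R\|\G_t\|$. For $t\geq1$, let
\[
\Delta_t\coloneqq S_t-S_{t-1}\qquad\text{and}\qquad \delta_t\coloneqq\inner{\g_t}{\w_t}+\Delta_t .
\]
Thus $\delta_t$ is the amount by which the regret of FTL grows in round $t$. The next lemma shows that it is of second order in $\g_t$ once it is multiplied by the gain (the proof is in App.~\ref{app:ftl}).

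\begin{lemma}\label{lem:ftl}
If $\K$ is $\mu$-strongly convex, then for every $t\ge1$,
\[
|\Delta_t|\le R\|\g_t\|,\qquad \delta_t\ge0,\qquad\text{and}\qquad S_{t-1}\,\delta_t\le\frac{R\|\g_t\|^2}{2\mu}.
\]
\end{lemma}

\section{A One-Call Algorithm for Strongly Convex Sets}\label{sec:main}
In this section, we motivate Algorithm~\ref{alg:main} and then state and prove its guarantee. Let $\Lambda_t\coloneqq\sum_{s=1}^t\inner{\g_s}{\x_s}$ be the learner's cumulative linearized loss. The linearized regret against the best point of $\K$ is then $\Lambda_t+S_t$.

\paragraph{Warmup: why two squares.}
Suppose that we play the leader and track the squared regret $(\Lambda+S)^2$. Its first-order change in one round is $2(\Lambda+S)\delta$. Lemma~\ref{lem:ftl} controls this term as long as $\Lambda\le S$. When $\Lambda>S$, we add a second square, $(\Lambda-S)^2$. The sum of the two is $2\Lambda^2+2S^2$, whose first-order change is $4\Lambda\inner{\g}{\x}+4S\Delta$. Playing $\x=(S/\Lambda)\w$ turns this into $4S\delta$, and Lemma~\ref{lem:ftl} applies again.

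\begin{algorithm}[ht]
\caption{FTL scaled by the ratio of gain to loss.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An LOO for $\K$.
\STATE Set $\G_0=\bm0$ and $\Lambda_0=0$.
\FOR{$t=1,2,\dots$}
\STATE Call the LOO to get $\w_t\in\argmin_{\w\in\K}\inner{\G_{t-1}}{\w}$, and set $S_{t-1}=-\inner{\G_{t-1}}{\w_t}$.
\STATE Play $\x_t=\w_t$ if $\Lambda_{t-1}\le S_{t-1}$, and $\x_t=(S_{t-1}/\Lambda_{t-1})\,\w_t$ otherwise.
\STATE Receive $\g_t\in\partial f_t(\x_t)$, and set $\G_t=\G_{t-1}+\g_t$ and $\Lambda_t=\Lambda_{t-1}+\inner{\g_t}{\x_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\K$ be closed and $\mu$-strongly convex, with $\bm0\in\K\subseteq\ball(R)$. For any sequence $(\g_t)$, Algorithm~\ref{alg:main} makes one LOO call per round and plays points of $\K$. For all $T\ge1$ and $\bu\in\K$, with $V_T=\sum_{t=1}^T\|\g_t\|^2$, it satisfies
\begin{equation}\label{eq:main}
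\sum_{t=1}^T\inner{\g_t}{\x_t-\bu}\le\sqrt{\min\Big\{4R^2+\frac{2R}{\mu},\ \frac{10R}{\mu}\Big\}\cdot V_T}.
\end{equation}
\end{theorem}

\paragraph{No Parameter Tuning.}
The first two terms of \eqref{eq:old} are nonnegative, so \eqref{eq:main} implies \eqref{eq:old} for all $\eta>0$, with $\sqrt{10}$ in place of the factors hidden in $\widetilde O$. It also implies the bound $O(\sqrt{RV_T\ln T/\min(\mu,1/R)})$, which \cite{Mha22} obtains by tuning $\eta$ with a doubling trick.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Since $S_{t-1}\ge0$, the point $\x_t$ is well defined and lies on the segment from $\bm0$ to $\w_t$. Hence $\x_t\in\K$. Consider the potential
\[
\Phi_t\coloneqq(\Lambda_t+S_t)_+^2+(\Lambda_t-S_t)_+^2,\qquad\text{which has }\Phi_0=0.
\]
Fix $t\ge1$, and write $p\coloneqq(\Lambda_{t-1}+S_{t-1})_+$, $q\coloneqq(\Lambda_{t-1}-S_{t-1})_+$, and $\ell\coloneqq\inner{\g_t}{\x_t}$. Then
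\begin{equation}\label{eq:balance}
(p+q)\,\x_t=(p-q)\,\w_t\qquad\text{and}\qquad p-q\le 2S_{t-1}.
\end{equation}
Indeed, if $\Lambda_{t-1}\le S_{t-1}$, then $\x_t=\w_t$, $q=0$, and $p\le2S_{t-1}$. Otherwise, $p+q=2\Lambda_{t-1}$ and $p-q=2S_{t-1}$. Using $(a+b)_+\le|a_++b|$ on both terms of $\Phi_t$, we get
\begin{align*}
\Phi_t-\Phi_{t-1}
&\le(p+\ell+\Delta_t)^2+(q+\ell-\Delta_t)^2-p^2-q^2\\
&=2(p+q)\,\ell+2(p-q)\,\Delta_t+2\ell^2+2\Delta_t^2\\
&=2(p-q)\,\delta_t+2\ell^2+2\Delta_t^2 &&\text{(by \eqref{eq:balance})}\\
&\le4S_{t-1}\,\delta_t+2\ell^2+2\Delta_t^2 &&\text{(by \eqref{eq:balance} and $\delta_t\ge0$)}\\
&\le(2R/\mu+4R^2)\,\|\g_t\|^2 &&\text{(by Lemma~\ref{lem:ftl} and $|\ell|\le R\|\g_t\|$).}
\end{align*}
Summing over $t$ gives, for every $\bu\in\K$,
\[
\sum_{t=1}^T\inner{\g_t}{\x_t-\bu}\le\Lambda_T+S_T\le\sqrt{\Phi_T}\le\sqrt{(4R^2+2R/\mu)\,V_T}.
\]
By Lemma~\ref{lem:scaling}, this also holds with $R$ replaced by $R'\coloneqq\min(R,2/\mu)$, and $4R'^2+2R'/\mu\le10R/\mu$.
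\end{proof}

\section{Discussion}\label{sec:discussion}
We have shown that one scalar correction to FTL gives $O(\sqrt T)$ regret on strongly convex sets. For $\K=\ball(R)$, where $\mu=1/R$, and subgradients of norm at most $L$, the bound \eqref{eq:main} is at most $\sqrt6\,RL\sqrt T$. This is within a factor $\sqrt6$ of the minimax regret for $d\ge3$ \cite{ABRT08}. We do not know whether the dependence on $\mu$ is optimal for one-call algorithms when $\mu R$ is small.

Lemma~\ref{lem:ftl} also explains the link with the gauge route. It gives
\[
S_t^2-S_{t-1}^2+2S_{t-1}\inner{\g_t}{\w_t}=\Delta_t^2+2S_{t-1}\delta_t\le(R^2+R/\mu)\|\g_t\|^2 .
\]
This says that half the squared support function of $\K$ is $(R^2+R/\mu)$-smooth, which is the Fenchel dual of \cite[Corollary~13]{LG23} with the same constant. So the few lines of Appendix~\ref{app:proofs} supply all the geometry that route requires, and the potential $\Phi_t$ takes the place of adaptive FTRL.

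Finally, \cite{Mha22} has a second result, on general convex sets, whose main work is building an LOO for a strongly convex approximation of $\K$. We have not revisited that construction.

\begin{thebibliography}{WGKT26}
\small

\bibitem[ABH11]{ABH11}
J.~Abernethy, P.~L. Bartlett, and E.~Hazan.
Blackwell approachability and no-regret learning are equivalent.
In \emph{COLT}, 2011.

\bibitem[ABRT08]{ABRT08}
J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari.
Optimal strategies and minimax lower bounds for online convex games.
In \emph{COLT}, 2008.

\bibitem[ALLW18]{ALLW18}
J.~Abernethy, K.~A. Lai, K.~Y. Levy, and J.-K. Wang.
Faster rates for convex-concave games.
In \emph{COLT}, 2018. arXiv:1805.06792.

\bibitem[Bla56]{Bla56}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.

\bibitem[CO18]{CO18}
A.~Cutkosky and F.~Orabona.
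Black-box reductions for parameter-free online learning in Banach spaces.
In \emph{COLT}, 2018.

\bibitem[GH15]{GH15}
D.~Garber and E.~Hazan.
Faster rates for the Frank-Wolfe method over strongly-convex sets.
In \emph{ICML}, 2015.

\bibitem[GK21]{GK21}
J.~Grand-Cl\'ement and C.~Kroer.
Conic Blackwell algorithm: Parameter-free convex-concave saddle-point solving.
In \emph{NeurIPS}, 2021. arXiv:2105.13203.

\bibitem[HK12]{HK12}
E.~Hazan and S.~Kale.
Projection-free online learning.
In \emph{ICML}, 2012.

\bibitem[HLGS17]{HLGS17}
R.~Huang, T.~Lattimore, A.~Gy\"orgy, and C.~Szepesv\'ari.
Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities.
\emph{Journal of Machine Learning Research}, 18(145):1--31, 2017.

\bibitem[HM00]{HM00}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

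\bibitem[KdP21]{KdP21}
T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta.
Projection-free optimization on uniformly convex sets.
In \emph{AISTATS}, 2021.

\bibitem[LG23]{LG23}
N.~Liu and B.~Grimmer.
Gauges and accelerated optimization over smooth and/or strongly convex sets.
arXiv:2303.05037, 2023.

\bibitem[Mha22]{Mha22}
Z.~Mhammedi.
Exploiting the curvature of feasible sets for faster projection-free online learning.
arXiv:2205.11470, 2022.

\bibitem[MK20]{MK20}
Z.~Mhammedi and W.~M. Koolen.
Lipschitz and comparator-norm adaptivity in online learning.
In \emph{COLT}, 2020.

\bibitem[Mol20]{Mol20}
M.~Molinaro.
Curvature of feasible sets in offline and online optimization.
arXiv:2002.03213, 2020.

\bibitem[OP18]{OP18}
F.~Orabona and D.~P\'al.
Scale-free online learning.
\emph{Theoretical Computer Science}, 716:50--69, 2018.

\bibitem[Sin26]{Sin26}
M.~Sinha.
Lower bounds for linear-oracle online learning.
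arXiv:2609.38375, 2026.

\bibitem[Via82]{Via82}
J.-P. Vial.
Strong convexity of sets and functions.
\emph{Journal of Mathematical Economics}, 9:187--205, 1982.

\bibitem[WGKT26]{WGKT26}
J.~Weibel, P.~Gaillard, W.~Koolen, and A.~Taylor.
An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles.
arXiv:2610.37845, 2026.

\bibitem[WZ21]{WZ21}
Y.~Wan and L.~Zhang.
Projection-free online learning over strongly convex sets.
In \emph{AAAI}, 2021.

\bibitem[Zin03]{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:scaling}}\label{app:scaling}
\begin{proof}
Let $\e$ be a unit vector with $\inner{\G}{\e}=\|\G\|$, and let $\theta\in(0,1)$. By Definition~\ref{def:strong}, the point $\w+\theta(\bu-\w)-\frac\mu2\theta(1-\theta)\|\bu-\w\|^2\e$ belongs to $\K$. Since $\w$ minimizes $\inner{\G}{\cdot}$ over $\K$,
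\[
\theta\inner{\G}{\bu-\w}-\frac\mu2\,\theta(1-\theta)\,\|\G\|\,\|\bu-\w\|^2\ge0 .
\]
Dividing by $\theta$ and letting $\theta\to0$ gives \eqref{eq:scaling}.

For the second claim, let $\w$ be a point of largest norm in $\K$. By Cauchy--Schwarz, it minimizes $\inner{-\w}{\cdot}$ over $\K$. Then \eqref{eq:scaling} with $\G=-\w$ and $\bu=\bm0$ reads $\|\w\|^2\ge\frac\mu2\|\w\|^3$, so $\|\w\|\le2/\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ftl}}\label{app:ftl}
\begin{proof}
The map $\G\mapsto\max_{\bu\in\K}\inner{-\G}{\bu}$ is a maximum of $R$-Lipschitz functions, so $|\Delta_t|\le R\|\g_t\|$. Substituting the definitions of $S_t$ and $S_{t-1}$ gives $\delta_t=\inner{\G_t}{\w_t-\w_{t+1}}$, which is nonnegative by the choice of $\w_{t+1}$. With $D\coloneqq\|\w_t-\w_{t+1}\|$, Cauchy--Schwarz and \eqref{eq:scaling} give
\[
\delta_t=\inner{\g_t}{\w_t-\w_{t+1}}-\inner{\G_{t-1}}{\w_{t+1}-\w_t}\le\|\g_t\|D-\frac\mu2\|\G_{t-1}\|D^2 .
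\]
Set $a\coloneqq\|\G_{t-1}\|D$. Since $S_{t-1}\le R\|\G_{t-1}\|$ and $\delta_t\ge0$,
\[
S_{t-1}\,\delta_t\le R\,\|\G_{t-1}\|\,\delta_t\le R\Big(\|\g_t\|a-\frac\mu2a^2\Big)\le\frac{R\|\g_t\|^2}{2\mu}.\qedhere
\]
\end{proof}

\end{document}
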